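\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\core}{\mathrm{core}}

\begin{document}

\title{Offline Core Maintenance Below the $m^{3/2}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core maintenance asks for the exact core numbers of a graph after each of a sequence of edge updates. For $m$ insertions or $m$ deletions, the best known total time has been $O(m^{3/2})$, even when the sequence is given in advance. We show that for sequences given in advance, $O(m^{1.406})$ expected time suffices. When insertions and deletions are mixed and arrive in sets of at most $n$ edges, such as superior edge sets, we obtain all core numbers in $O(n^{1.684})$ amortized expected time per set, provided that $n^{0.684}$ sets are presented together. Here $n$ is the number of vertices, so this is sublinear in the size of a dense graph. The same method computes the core decompositions of bipartite and of directed graphs in $O(m^{1.406})$ expected time, again improving on $O(m^{3/2})$. All the algorithms are Las Vegas and use fast matrix multiplication. They rest on a simulation of an arbitrarily deep peeling process by few matrix-vector products. Finally, we prove that advance knowledge is necessary under the OMv conjecture: an online algorithm needs $m^{3/2-o(1)}$ total time, even if it only inserts, or only deletes, superior edge sets.
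\end{abstract}

\section{Introduction}

Cores are a standard measure of cohesion in graph analytics. The $k$-core of a graph is its largest subgraph of minimum degree at least $k$, and the core number of a vertex is the last value of $k$ for which it belongs to the $k$-core. In a static graph with $n$ vertices and $m$ edges, all core numbers are found in linear time by \emph{peeling}, that is, by repeatedly removing a vertex of smallest degree \cite{MB83,BZ03}.

When the graph changes, one wants to follow the core numbers at less than the cost of peeling again. Wang, Yu, Jin, Qian, Xie and Hua \cite{Wang16} proposed to do so by handling many updates together. They split a given batch into \emph{superior edge sets}. Such a set has at most $n$ edges and changes each core number by at most one, so it can be processed in one round. This reduces the number of rounds, but a round may still scan $\Theta(m)$ edges. Their work raises a basic question: \emph{does having many updates in hand make core maintenance asymptotically cheaper?}

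If only the final core numbers are wanted, one peeling suffices. The question concerns the intermediate core numbers, which a maintenance algorithm also produces. In a sequence of $m$ insertions into an empty graph, or of $m$ deletions that empty a graph, core numbers change at most $2m$ times in all. Yet the best bound we know of for finding these changes is $O(m\kappa)=O(m^{3/2})$, where $\kappa$ is the largest core number. It comes from one peeling for each $k$. The same bound, for the same reason, is the state of the art for the core decompositions of bipartite graphs \cite{Liu19} and directed graphs \cite{Fang19}.

It is not clear that these peelings can share any work. Peeling is P-complete \cite{AM84}, one peeling may consist of $\Omega(n)$ dependent steps, and different peelings may remove the vertices in unrelated orders. Treating each step as a matrix-vector product is far too slow. We show that, for $\sqrt n\le b\le n$, a peeling can be simulated exactly with $\Ot(n/b)$ products by a fixed matrix and $\Ot(nb)$ further time, however deep it is. The products requested by different peelings can then be computed together.

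Our contributions are as follows. The algorithms always return exact answers. Their running times are expectations, and the exponents use the current bounds for rectangular matrix multiplication.
\begin{itemize}
\item For an insertion-only or deletion-only sequence given in advance, we find every change of every core number in $O(m\cdot\min\{m^{0.406},n^{0.684}\})$ time, where $m$ is the largest number of edges present (Theorem~\ref{th:history}).
\item For mixed updates that arrive in sets of at most $n$ edges, we find all core numbers after each set in $O(n^{1.684})$ amortized time, if $n^{0.684}$ sets are presented together. Presenting $n^{\delta}$ sets together, for any fixed $0<\delta<1$, already gives truly subquadratic time per set (Theorem~\ref{th:mixed}).
\item We compute the two-parameter core decomposition of a bipartite or directed graph in $O(\min\{m^{1.406},n^{2.626}\})$ time (Theorem~\ref{th:two}).
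\item Under the OMv conjecture, no online algorithm achieves total time $O(m^{3/2-\varepsilon})$, even for insertions only or deletions only, and even if it receives a whole superior edge set at a time. Moreover, any offline algorithm with this running time gives truly subcubic Boolean matrix multiplication (Theorem~\ref{th:lower}).
\end{itemize}
Under OMv, the answer to the question is therefore yes, by a polynomial factor. The results are worst-case asymptotic bounds. They do not improve on $O(m\kappa)$ when $\kappa$ is small, and we make no claim about practical speed.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} defines the problems. Section~\ref{sec:basis} develops the simulation. Sections~\ref{sec:history}, \ref{sec:mixed} and \ref{sec:two} apply it, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

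Exact maintenance under single updates was studied in \cite{Li14,Sar16,Zhang17}, and under superior edge sets and matchings in \cite{Wang16,Wang17}. These algorithms restrict the part of the graph that is searched, but that part can have linear size. Polylogarithmic update bounds are known for approximate core numbers \cite{Liu22,DeMan26}. Couto and Fernandes \cite{CF25} and Majewski and Pilipczuk \cite{MP26} proved conditional polynomial lower bounds for dynamic cores and degeneracy. Their reductions concern a single threshold $k$, for which a whole deletion sequence can be processed in linear time. Our lower bound uses many thresholds and applies to the total time of such a sequence.

The offline problem is the case of one start time in the historical core index of Yu et al.\ \cite{Yu21}, where each $k$ is handled separately. Liu et al.\ \cite{Liu19} gave the $O(m^{3/2})$ decomposition for bipartite graphs. Directed cores were introduced in \cite{GTV13}, and an $O(m^{3/2})$ decomposition appears in \cite{Fang19}.

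We use several known ideas. Sankowski and Mucha \cite{SM10} combined lookahead with matrix multiplication for transitive closure. Computing coarse counts by matrix multiplication and correcting them directly goes back to Matou\v{s}ek \cite{Mat91}. Detecting a threshold crossing by sampling is familiar from distributed monitoring \cite{CMY11}, and Liu, Dong, Gu and Sun \cite{LDGS25} use sampling with recounts to reduce contention in parallel peeling. We recover small sets by random isolation and linear sketches, as in \cite{Sei95,EG11}. What we add is the simulation of an adaptive peeling by few products. It depends on renewing sketches of different capacities at different rates.

\section{Problem Definitions}\label{sec:def}

Graphs are simple and, except in Section~\ref{sec:two}, undirected. We identify the $k$-core with its vertex set and do not require it to be connected. The core number of $v$ in $G$ is $\core_G(v)$. We write $[N]=\{1,\dots,N\}$, use a word RAM with logarithmic word size, and let $\Ot$ hide polylogarithmic factors. In bounds stated in terms of $m$, vertices that never have an edge are discarded, so $n\le 2m$.

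\begin{definition}[\textbf{Core History}]
Let $G_0,G_1,\dots$ be obtained by inserting one edge per step, or by deleting one edge per step, and let the largest of these graphs have $m$ edges. The \emph{core history} of the sequence lists, for each step, the vertices whose core numbers change and their new values. In the \emph{offline} problem the whole sequence is the input.
\end{definition}

Each core number moves in one direction and is at most the degree. Hence the history has at most $2m$ entries.

\begin{definition}[\textbf{Lookahead}]
An \emph{update set} consists of at most $n$ edge insertions and deletions. An algorithm with \emph{lookahead} $h$ receives $h$ update sets at a time. Before it receives more, it must output the core numbers after each of them. It is \emph{online} if $h=1$.
\end{definition}

In \cite{Wang16}, an edge $uv$ is \emph{superior} for $u$ if $\core(v)\ge\core(u)$, and a superior edge set contains at most one superior edge for each vertex. Thus every matching is a superior edge set, and every superior edge set is an update set. So is the set of edges of an inserted or deleted vertex.

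Let $\MM(N,p)$ be the time to multiply an $N\times N$ matrix by an $N\times p$ matrix, both with $O(\log N)$-bit integer entries. Let $\omega(s)$ be the corresponding exponent in characteristic zero, so that $\MM(N,\lceil N^s\rceil)=O(N^{\omega(s)+\varepsilon})$ for every $\varepsilon>0$, and let $\omega=\omega(1)$. Cutting into square blocks gives
\begin{equation}\label{eq:blocks}
2\le\omega(s)\le 2+s(\omega-2)\qquad(0\le s\le1).
\end{equation}
The current bounds build on $\omega\le9/4$ \cite{OAI26} and are recorded, with their sources, in \cite[Eq.~(1.1)]{ANV26}:
\begin{equation}\label{eq:rect}
\omega(s)\le
\begin{cases}2,& s\le1/2,\\ 1+s+\frac1{4s},& s>1/2.\end{cases}
\end{equation}

\begin{definition}[\textbf{Admissible Exponent}]
A constant $\beta\in(0,1)$ is \emph{admissible} if $\omega(\beta)<3\beta$.
\end{definition}

An admissible $\beta$ exceeds $2/3$. Our main bound is $\Ot(m^{1+\beta/(1+\beta)})$. By \eqref{eq:rect}, every $\beta\in((1+\sqrt3)/4,1)$ is admissible, and the figures in the introduction use $\beta=0.6831$. The improvement over $m^{3/2}$ does not depend on these recent results. The bounds $\omega(0.7)\le2.152770$ and $\omega(0.8)\le2.220639$ of \cite{ADV25}, with the convexity of $\omega(s)$, make $\beta=0.723$ admissible and give $O(m^{1.42})$. By \eqref{eq:blocks}, even Strassen's algorithm gives $O(m^{1.478})$.

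\section{Theoretical Basis}\label{sec:basis}

Throughout this section we fix integers $N\ge2$ and $b$ with $\sqrt N\le b\le N$, and a stored $0/1$ matrix $A$ with $N$ columns and $O(N)$ rows. Row $i$ is viewed as a set $A_i\subseteq[N]$. A \emph{product} is the computation of $Ax$ for one vector $x\in\{0,\dots,N\}^N$. We first count products separately from all other work, and pay for them in Lemma~\ref{le:batch}.

\subsection{Peeling Tasks}

A \emph{description} of $X\subseteq[N]$ is a row index $i$ together with the symmetric difference of $X$ and $A_i$, which must have at most $b$ elements. After marking these elements in a scratch array, we can test membership in $X$ in constant time.

\begin{definition}[\textbf{Peeling Task}]
A \emph{task} consists of disjoint sets $F,W\subseteq[N]$ of \emph{fixed} and \emph{removable} vertices, a horizon $T\le N^{O(1)}$, and, for all $v\in[N]$ and $t\in\{0,\dots,T\}$, a set $\In_t(v)\subseteq[N]$ and an integer \emph{demand} $0\le d_t(v)\le N^{O(1)}$. Put $\Out_t(u)=\{v:u\in\In_t(v)\}$. We require that:

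(i) $\In_{t+1}(v)\subseteq\In_t(v)$ and $d_{t+1}(v)\ge d_t(v)$;

(ii) given $v$ and $t$, the demand $d_t(v)$ and descriptions of $\In_t(v)$ and $\Out_t(v)$ can be produced in $\Ot(b)$ time.

The \emph{weight} of the task is $|W|$.
\end{definition}

The \emph{margin} of $v$ with respect to a set $S$ is
\[
g_t(v,S)=|\In_t(v)\cap S|-d_t(v)+1 .
\]
It cannot increase when $t$ grows or $S$ shrinks. Call $S$ \emph{stable at $t$} if $F\subseteq S\subseteq F\cup W$ and $g_t(v,S)\ge1$ for all $v\in S\cap W$. The set $F$ is stable, and so is a union of stable sets. Hence there is a largest stable set $C_t$, and $C_{t+1}\subseteq C_t$ by (i). To \emph{solve} the task is to find, for each $v\in W$, its \emph{exit time}: the first $t$ with $v\notin C_t$, or $T+1$ if there is none.

For example, let $W$ be the vertex set of a graph, let $\In_t(v)$ be the neighborhood of $v$, and let $d_t(v)=t$. Then $C_t$ is the $t$-core.

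\subsection{Counting and Listing Neighbors}

We need to intersect described sets with a changing set. A query with a large answer needs a large sketch, which takes many products to renew. Such a query can also afford many corrections, so its sketch can be renewed less often. The two effects cancel.

\begin{lemma}\label{le:set}
Let $U\subseteq[N]$ be initially empty and undergo $z$ insertions and deletions. With $\Ot(z/b)$ products and $\Ot(N+zb)$ further time, both in the worst case, we can support the following queries on a described set $X$:

(i) return $|X\cap U|$ in $O(b)$ time;

(ii) return $X\cap U$, sorted, in $\Ot(b(1+|X\cap U|))$ expected time.

The answers are always correct, and operations may depend on earlier answers.
\end{lemma}

\begin{IEEEproof}
We store $U$ as a bit array. For (i), we keep an old copy $\bar U$ of $U$, the numbers $|A_i\cap\bar U|$ for all $i$, and a log of the updates since the copy was made. After every $b$ updates we renew these with one product. If $X$ is described by row $i$, then $X\cap U$ and $A_i\cap\bar U$ can differ only in elements of the description or the log. Examining these at most $2b$ elements corrects the stored count.

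For (ii), let $L=\lceil2\log_2N\rceil$. For each $c\in\{1,2,4,\dots\}$ with $cb\le N$, draw $L$ independent uniformly random functions from $[N]$ to $[2c]$. Each function divides $[N]$ into $2c$ buckets. The \emph{$c$-sketch} of a set $Y$ records, for each function and each bucket, the number and the sum of the elements of $Y$ in that bucket. It has $4cL$ coordinates, and adding or removing an element of $Y$ updates it in $O(L)$ time.

For each $c$ we keep an old copy $U_c$ of $U$, a log of later updates, and the $c$-sketch of $A_i\cap U_c$ for every $i$. We renew these after every $cb$ updates. Before the first renewal all sketches are zero and are not stored. One coordinate is obtained for all rows by one product: the vector has entry $1$, respectively $u$, at each $u\in U_c$ in the bucket, and $0$ elsewhere. So capacity $c$ uses at most
\[
\frac{z}{cb}\cdot4cL=\frac{4zL}{b}
\]
products. There are $O(\log N)$ capacities. Writing the vectors and storing the results takes $\Ot(zN/b)$ time, which is $\Ot(zb)$ because $b^2\ge N$. Initialization takes $\Ot(N)$ time.

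To list $X\cap U$, first compute $s=|X\cap U|$ by (i). Suppose $s\ge1$, and let $c$ be the least power of two with $c\ge s$. If $cb>N$, scan $[N]$ in $O(N)=O(sb)$ time. Otherwise take the $c$-sketch of $A_i\cap U_c$ and correct it at the at most $b+cb$ elements of the description and the log. This gives the $c$-sketch of $X\cap U$ in $O(cbL)$ time. Every bucket with count one reveals an element. If $s$ distinct elements are revealed, return them. If not, scan $[N]$.

The answers do not depend on the random functions, so neither do the operations. Under one function, a given element of $X\cap U$ shares its bucket with another with probability at most $(s-1)/(2c)<1/2$. The last scan therefore has probability at most $s2^{-L}\le1/N$ and adds $O(1)$ expected time.
\end{IEEEproof}

\subsection{Solving One Task}

Ordinary peeling informs every neighbor of a removed vertex. Algorithm~\ref{alg:peel} informs a vertex of margin about $2^j$ only with probability about $2^{-j}\log N$. An informed vertex recomputes its margin exactly. Losses caused by the passage of time are predictable, and are handled by alarms.

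The algorithm keeps a clock $t$, the set $S$ of live vertices, and a stack $D$ of vertices awaiting removal. The other live vertices of $W$ lie in \emph{levels} $U_j$, for $0\le j\le\log_2(N+1)$, according to their last computed margins. Put
\[
\lambda=\lceil16\ln N\rceil,\qquad p_j=\min\{1,\lambda/2^j\}.
\]
The proposed exit time of $v$ is $e(v)$. For its final values we write $S_t=F\cup\{v\in W:e(v)>t\}$.

\begin{algorithm}[htb]
\caption{Peel}\label{alg:peel}
$S\gets F\cup W$; $t\gets0$; $D$ and all $U_j$ are empty\;
\lFor{each $v\in W$}{$e(v)\gets T+1$; Inspect($v$)}
\While{$D$ is nonempty or some alarm is set}{
 \eIf{$D$ is nonempty}{
  pop $u$ from $D$; delete $u$ from $S$; $e(u)\gets t$\;
  for each $j$, toss a fresh coin that shows heads with probability $p_j$\;
  $Y\gets$ the union of $\Out_t(u)\cap U_j$ over all $j$ whose coin shows heads\;
  \lFor{each $v\in Y$}{Inspect($v$)}
 }{
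  $t\gets$ the time of the earliest alarm\;
  \lFor{each $v$ with an alarm at $t$}{Inspect($v$)}
 }
}
\If{$g_{e(v)-1}(v,S_{e(v)-1})\ge1$ for all $v\in W$ with $e(v)\ge1$}{\Return $e$\;}
\Return \emph{failure}\;
\end{algorithm}

\begin{algorithm}[htb]
\caption{Inspect($v$)}\label{alg:inspect}
cancel the alarm of $v$, if any; $g\gets g_t(v,S)$\;
\eIf{$g\le0$}{
 take $v$ out of its level, if any; push $v$ on $D$\;
}{
 $j\gets\lfloor\log_2g\rfloor$; move $v$ to $U_j$ unless it is there\;
 set the alarm of $v$ to the least $t'\in(t,T]$ with $g_{t'}(v,S)\le g-2^{j-1}$, if there is one\;
}
\end{algorithm}

For the analysis, the \emph{$(v,j)$-sequence} consists of those level-$j$ coins that are tossed for a removed vertex $u$ while $v\in\Out_t(u)\cap U_j$. Whether a coin belongs to it is decided before the coin is tossed. We may therefore regard it as an initial segment of $N$ independent coins with heads probability $p_j$.

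\begin{lemma}\label{le:correct}
Algorithm~\ref{alg:peel} returns either the correct exit times or failure. It returns failure with probability at most $N^{-5}$.
\end{lemma}

\begin{IEEEproof}
The invariant $C_t\subseteq S$ holds initially and survives an advance of the clock. If $v$ is pushed on $D$, then $g_t(v,C_t)\le g_t(v,S)\le0$, so $v\notin C_t$ and its removal preserves the invariant. Thus $v\notin C_{e(v)}$ for every removed $v$, and $C_t\subseteq S_t$ for all $t$.

Suppose the final test passes. For $v\in S_t\cap W$ we have $t\le e(v)-1$, and hence
\[
g_t(v,S_t)\ge g_{e(v)-1}(v,S_{e(v)-1})\ge1 .
\]
So $S_t$ is stable at $t$, and $S_t=C_t$.

Suppose the test fails. Then $g_\tau(v,S_\tau)\le0$ for some $\tau\le T$ and $v\in S_\tau\cap W$. Consider the last inspection of $v$ at a clock value at most $\tau$. Let $S'$ be the live set at that moment and $g$ the margin found. The stack is emptied before the clock advances, so $g\ge1$, and $v$ was placed in a level $U_j$ with $g\ge2^j$. Its alarm, if set, is later than $\tau$. Therefore
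\[
g_\tau(v,S')>g-2^{j-1}\ge2^{j-1}.
\]
It follows that more than $2^{j-1}$ vertices $u\in\In_\tau(v)$ were removed after this inspection, at clock values $t\le\tau$. Since $\In_\tau(v)\subseteq\In_t(v)$, each of them contributed a coin to the $(v,j)$-sequence. All coins of that sequence in this period showed tails, since otherwise $v$ would have been inspected again.

So the sequence contains $\lfloor2^{j-1}\rfloor+1$ consecutive tails. This is impossible if $p_j=1$. Otherwise it happens at a given position with probability at most $(1-p_j)^{2^{j-1}}\le e^{-\lambda/2}\le N^{-8}$. There are at most $N$ choices each for $v$, $j$ and the position.
\end{IEEEproof}

\begin{lemma}\label{le:cost}
On a task of weight $w$, Algorithm~\ref{alg:peel} can be implemented with $\Ot(1+w/b)$ products in the worst case and $\Ot(N+wb)$ further expected time.
\end{lemma}

\begin{IEEEproof}
We use Lemma~\ref{le:set} for each level $U_j$ and for the set $R$ of removed vertices. The current margin of a vertex never increases, so it enters and leaves each level at most once. Each of these $O(\log N)$ structures thus receives at most $2w$ updates. One more product gives $|A_i\cap(F\cup W)|$ for all $i$. A margin then takes $\Ot(b)$ time, since
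\[
|X\cap S|=|X\cap(F\cup W)|-|X\cap R| .
\]
An alarm time is found by binary search, and alarms are kept in a balanced tree. So an inspection takes $\Ot(b)$ time, apart from the updates already counted.

We next count the inspections of $v$ that start while $v\in U_j$. On entering $U_j$, its margin is below $2^{j+1}$. An inspection caused by an alarm finds the margin smaller by at least $2^{j-1}$ than the previous inspection did, so there are at most two of these. Every other inspection corresponds to a head in the $(v,j)$-sequence. Each coin of that sequence accompanies a drop of the current margin by one. After $2^j$ coins the margin is below $2^j$, and the next inspection takes $v$ out of $U_j$. The expected number of heads is therefore at most $p_j2^j+1\le\lambda+1$.

Hence there are $O(w\log^2N)$ inspections in expectation. There are $O(w\log N)$ listing queries, and every vertex they return is inspected at once. Inspections and listings together take $\Ot(wb)$ expected time.

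For the final test, sort $W$ by $e$ and replay the removals in a fresh structure for $R$. Test $v$ when exactly the vertices $u$ with $e(u)<e(v)$ have been removed. This takes at most $w$ updates and $w$ margin computations.
\end{IEEEproof}

\subsection{Solving Many Tasks Together}

\begin{lemma}\label{le:batch}
Let $h\le N^4$ tasks of total weight $w$ share the matrix $A$. For any integer $1\le p\le N$, all of them can be solved by a Las Vegas algorithm in expected time
\begin{equation}\label{eq:batch}
\Ot\Big(hN+wb+\Big(\frac Nb+\frac{h+w/b}{p}\Big)\MM(N,p)\Big).
\end{equation}
If $\beta$ is admissible, $b=\lceil N^\beta\rceil$ and $h=O(N)$, they can be solved in expected time
\begin{equation}\label{eq:simple}
\Ot\big(b\,(Nb+w)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Run Algorithm~\ref{alg:peel} on all tasks in rounds. In a round, each unfinished task runs until it stops or requests its next product. If $h'$ products are requested, we compute them $p$ at a time in $O((1+h'/p)\MM(N,p))$ time. Every weight is at most $N$, so by Lemma~\ref{le:cost} there are $\Ot(N/b)$ rounds. The values $h'$ sum to $\Ot(h+w/b)$, and the remaining work takes $\Ot(hN+wb)$ expected time. If any task fails, we start again. By Lemma~\ref{le:correct} this has probability at most $1/2$, which proves \eqref{eq:batch}.

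For \eqref{eq:simple}, take $p=b$. Admissibility gives $\MM(N,b)=O(b^3)$, and $hN=O(Nb^2)$ because $b^2\ge N$.
\end{IEEEproof}

Tasks on different versions of a changing graph can share one matrix, even if the updates concentrate on a few vertices.

\begin{lemma}\label{le:rows}
Given a graph on $[N]$ and a sequence of at most $Nb$ edge updates, we can build in $O(N^2)$ time a matrix $A$ with at most $3N$ rows, such that a description of the neighborhood of any vertex after any prefix of the sequence can be produced in $\Ot(b)$ time.
\end{lemma}

\begin{IEEEproof}
For each vertex, create a row for its initial neighborhood and a further row after every $b$-th update incident to it. An update has two endpoints, so there are at most $N+2Nb/b=3N$ rows. Each vertex also stores its incident updates in order. Given a vertex and a prefix, binary search finds its latest row. Fewer than $b$ incident updates lie between that row and the end of the prefix, and they determine the symmetric difference.
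\end{IEEEproof}

\section{Incremental and Decremental Core Maintenance}\label{sec:history}

An insertion sequence read backwards is a deletion sequence, so offline it suffices to treat deletions. We extend the sequence until no edge is left, obtaining $G_0\supseteq\dots\supseteq G_m$. For each $v$ and $1\le k\le\core_{G_0}(v)$, we must find the step at which $v$ leaves the $k$-core. Sorting these at most $2m$ values gives the history.

For one value of $k$ this takes $O(m)$ time by \emph{direct peeling}: keep the degrees inside the current $k$-core, and remove a vertex as soon as its degree falls below $k$. Algorithm~\ref{alg:history} does this for small $k$. The cores for large $k$ lie in a small vertex set, where Lemma~\ref{le:batch} applies.

\begin{algorithm}[htb]
\caption{CoreHistory($G_0,\dots,G_m$)}\label{alg:history}
\eIf{$m\ge n^{1+\beta}$}{$K\gets0$; $N\gets n$\;}{$K\gets\lceil m^{\beta/(1+\beta)}\rceil$; $N\gets\lceil2m^{1/(1+\beta)}\rceil$\;}
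$b\gets\lceil N^\beta\rceil$\;
handle $k=1,\dots,K$ by direct peeling\;
$Z\gets$ the vertices of degree more than $K$ in $G_0$\;
let $H_t$ be $G_t[Z]$, padded with isolated vertices to $N$ vertices\;
cut the steps into blocks of $Nb$, the last possibly shorter\;
\For{each block, leading from $H_{t_0}$ to $H_{t_1}$}{
 compute the core numbers of $H_{t_0}$ and $H_{t_1}$\;
 build $A$ by Lemma~\ref{le:rows}\;
 \For{each $k$ with $K<k<N$}{
  form a task with $F$ the $k$-core of $H_{t_1}$, $F\cup W$ the $k$-core of $H_{t_0}$, $T=t_1-t_0$, all demands $k$, and $\In_t(v)$ the neighborhood of $v$ in $H_{t_0+t}$\;
 }
 solve these tasks by Lemma~\ref{le:batch}, and output their exit times increased by $t_0$\;
}
\end{algorithm}

\textbf{Performance Analysis.}
The number of tasks may be large, but each unit of weight corresponds to an entry of the history.

\begin{theorem}\label{th:history}
Let $\beta$ be admissible. The core history of an insertion-only or deletion-only sequence given in advance can be computed by a Las Vegas algorithm in expected time
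\[
\Ot\big(m\cdot\min\{m^{\beta/(1+\beta)},\,n^\beta\}\big).
\]
By \eqref{eq:rect}, expected time $O(m\cdot\min\{m^{0.406},n^{0.684}\})$ suffices.
\end{theorem}

\begin{IEEEproof}
We have $|Z|\le N$, since $|Z|\le2m/K$ when $K>0$. In both cases of the algorithm,
\[
K=O(b),\quad Nb=O(m),\quad b=O(\min\{m^{\beta/(1+\beta)},n^\beta\}).
\]
For $k>K$, the $k$-core of $G_t$ lies in $Z$ and so equals the $k$-core of $H_t$.

Consider the task for a block and a value $k$. Neighborhoods only shrink, and $\Out_t=\In_t$, so Lemma~\ref{le:rows} shows that it is a valid task. The set $F$ induces minimum degree at least $k$ in $H_{t_1}$, and hence throughout the block. The sets stable at $t$ are therefore exactly the sets between $F$ and $F\cup W$ that induce minimum degree at least $k$ in $H_{t_0+t}$. The $k$-core of $H_{t_0+t}$ is one of them and contains the others, so it equals $C_t$. This proves correctness.

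Direct peeling takes $O(mK)=O(mb)$ time. In a block, the two core decompositions, the matrix and the sets $F$ and $W$ take $O(N^2)=O(Nb^2)$ time. If the tasks of the block have total weight $w$, they take $\Ot(b(Nb+w))$ expected time by \eqref{eq:simple}. For given $v$ and $k$, the vertex $v$ is removable only in the block where it leaves the $k$-core. The weights over all blocks thus sum to at most $\sum_v\core_{G_0}(v)\le2m$. There are $\lceil m/(Nb)\rceil$ blocks, so the total is $\Ot(b(m+Nb))=\Ot(mb)$.
\end{IEEEproof}

\section{Core Maintenance under Mixed Updates}\label{sec:mixed}

With mixed updates, every update set may change all the core numbers. We therefore form one task for each version of the graph.

Let $h$ update sets be given, put $N=n$, and choose $b$ with $\max\{h,\sqrt n\}\le b\le n$. The sets contain at most $nb$ updates, so Lemma~\ref{le:rows} gives a common matrix. The $i$-th task has $F=\emptyset$, $W=[n]$, $T=n$ and $d_t(v)=t$. Its set $\In_t(v)$ is the neighborhood of $v$ after the $i$-th update set, for every $t$. Then $C_t$ is the $t$-core of that graph, and the core number of a vertex is its exit time minus one. We solve the tasks by Lemma~\ref{le:batch} with $p=h$.

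\textbf{Performance Analysis.}
Only the graph is carried from one group of $h$ sets to the next, so later groups may depend on earlier answers.

\begin{theorem}\label{th:mixed}
Let $0<\delta\le\gamma\le1$ be constants with $\omega(\delta)<2\gamma+\delta$. With lookahead $\lceil n^\delta\rceil$, a Las Vegas algorithm outputs all core numbers after every update set in $\Ot(n^{1+\gamma})$ expected time per set, amortized over each group.
\end{theorem}

\begin{IEEEproof}
Take $h=\lceil n^\delta\rceil$ and $b=\lceil n^\gamma\rceil$. From $2\gamma+\delta>2$ we get $\gamma>1/2$ and $\gamma+\delta>1$. So $b\ge\sqrt n$, and building the matrix takes $O(n^2)=O(hnb)$ time. The total weight is $hn$, and $\MM(n,h)=O(b^2h)$ by assumption. Hence \eqref{eq:batch} is $\Ot(hnb+(n/b)b^2h)=\Ot(hnb)$.
\end{IEEEproof}

Taking $\delta=\gamma=0.6831$ gives $O(n^{1.684})$ time per set. For every $0<\delta<1$, \eqref{eq:blocks} gives $\omega(\delta)<2+\delta$, so some $\gamma<1$ is allowed. For $\delta\le1/2$, \eqref{eq:rect} gives $O(n^{2-\delta/2+\varepsilon})$ time per set for every $\varepsilon>0$.

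\section{Bipartite and Directed Core Decomposition}\label{sec:two}

Let $0\le k,\ell\le n$. In a bipartite graph, let $C(k,\ell)$ be the largest vertex set that induces degrees at least $k$ on the left and at least $\ell$ on the right. These sets are usually called $(\alpha,\beta)$-cores. In a directed graph, let $C(k,\ell)$ be the largest vertex set that induces in-degrees at least $k$ and out-degrees at least $\ell$. These are the D-cores. Below, the degree of a vertex in a directed graph counts both kinds of arcs.

The \emph{decomposition} stores, for each $k$ and each $v\in C(k,k)$, the largest $\ell$ with $v\in C(k,\ell)$ and the largest $\ell$ with $v\in C(\ell,k)$. Vertices of $C(k,k)$ have degree at least $k$, so this table has size $O(m)$. It decides membership in any $C(k,\ell)$ in constant time, by a lookup at $\min\{k,\ell\}$.

\begin{theorem}\label{th:two}
Let $\beta$ be admissible and $\varepsilon>0$. The decomposition of a bipartite or directed graph can be computed by a Las Vegas algorithm in expected time
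\[
\Ot\big(\min\{m^{1+\beta/(1+\beta)},\,n^{(3+\omega)/2+\varepsilon}\}\big).
\]
By \eqref{eq:rect}, expected time $O(\min\{m^{1.406},n^{2.626}\})$ suffices.
\end{theorem}

\begin{IEEEproof}
By symmetry it suffices to compute the exit times from the chain $C(k,k)\supseteq C(k,k+1)\supseteq\cdots$ for every $k$. Choose $K\ge0$. For each $k\le K$, ordinary peeling with a bucket queue does this in $O(m)$ time. Let $V_k$ be the set of vertices of degree at least $k$, and let $Z=V_{K+1}$. For $k>K$ the chain lies in $V_k\subseteq Z$, and it is empty if $k>|Z|$. For each remaining $k$ we form a task with $F=\emptyset$ and $T=n-k$, on a common ground set of size $N\ge3|Z|$.

In the bipartite case, $W=V_k$ and $\In_t(v)$ is the neighborhood of $v$ in $Z$. The demands are $k$ on the left and $k+t$ on the right. Then $C_t=C(k,k+t)$.

In the directed case, each $v\in Z$ has two extra copies $v^-$ and $v^+$, and $W$ consists of the vertices of $V_k$ and their copies. We let $\In_t(v^-)$ be the in-neighbors of $v$ in $Z$, with demand $k$, and $\In_t(v^+)$ its out-neighbors in $Z$, with demand $k+t$. We let $\In_t(v)=\{v^-,v^+\}$, with demand $2$. The original vertices of a stable set satisfy both degree conditions among themselves, so they lie in $C(k,k+t)$. Conversely, $C(k,k+t)$ with its copies is stable. Thus $C_t\cap Z=C(k,k+t)$.

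In both cases the sets $\In_t(\cdot)$ and $\Out_t(\cdot)$ depend on neither $k$ nor $t$, and we take them as the rows of $A$. There are at most $N$ tasks, of total weight at most $3\sum_{k\ge1}|V_k|=6m$.

For the first bound, take $K=\lceil m^{\beta/(1+\beta)}\rceil$ and $N=3\lceil2m^{1/(1+\beta)}\rceil$, and apply \eqref{eq:simple}. For the second, fix $\omega'\in(\omega,3]$ with $\omega'\le\omega+2\varepsilon$. Take $K=0$, $N=p=3n$ and $b=\lceil N^{(\omega'-1)/2}\rceil$. Then \eqref{eq:batch} is $\Ot(N^2b+N^{1+\omega'}/b)=\Ot(n^{(3+\omega')/2})$.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

We now show why the maintenance algorithms use lookahead and matrix multiplication. In the OMv problem, an $r\times r$ Boolean matrix $M$ is given and $r$ Boolean vectors arrive one by one. The Boolean product of $M$ with each vector must be output before the next arrives. The \emph{OMv conjecture} \cite{HKNS15} states that for no $\varepsilon>0$ can this be done in total time $O(r^{3-\varepsilon})$ with error probability at most $1/3$.

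Given $M$, we build graphs on $n=4r+1$ vertices. There is a clique $Q=\{q_0,\dots,q_{2r}\}$, and there are outer vertices $x_1,\dots,x_r,y_1,\dots,y_r$, which we also call $o_1,\dots,o_{2r}$. Join $y_i$ to $x_j$ when $M_{ij}=1$. For $1\le s\le2r$, let
\[
P_s=\{\,o_a\,q_{(a+s)\bmod(2r+1)}:1\le a\le2r\,\},
\]
except that the edge at $x_j$ is omitted when $s$ is at most the number of ones in column $j$. The sets $P_s$ are disjoint matchings.

For $r\le k\le2r$, let $B_k$ consist of the clique, the edges given by $M$, and $P_1,\dots,P_k$. In $B_k$, each $x_j$ has degree exactly $k$, and each $y_i$ has exactly $k$ neighbors in $Q$. For $r<k\le2r$ and $J\subseteq[r]$, let $B_k(J)$ be $B_{k-1}$ together with the edges of $P_k$ at the vertices $x_j$ with $j\in J$. Then
\[
B_{k-1}\subseteq B_k(J)\subseteq B_k,
\]
and both differences are matchings.

\begin{lemma}\label{le:gadget}
The vertex $y_i$ lies in the $k$-core of $B_k(J)$ if and only if $M_{ij}=1$ for some $j\in J$.
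\end{lemma}

\begin{IEEEproof}
Take $Q$, the vertices $x_j$ with $j\in J$, and all $y_i$ adjacent to one of these $x_j$. Within this set, a vertex of $Q$ has at least $2r\ge k$ neighbors, each $x_j$ keeps all its $k$ neighbors, and each $y_i$ has $k-1$ neighbors in $Q$ and at least one more. So the set lies in the $k$-core. A vertex $x_j$ with $j\notin J$ has degree $k-1$ and is outside the $k$-core. Without these vertices, every other $y_i$ has only $k-1$ neighbors.
\end{IEEEproof}

The \emph{minimum witness product} of Boolean matrices $M$ and $M'$ gives, for each pair $(i,t)$, the least $j$ with $M_{ij}=M'_{jt}=1$, if there is one. It determines the Boolean product.

\begin{theorem}\label{th:lower}
(i) Assume the OMv conjecture and let $\varepsilon>0$. No online algorithm maintains the core numbers over at most $n$ update sets in total expected time $O(n^{3-\varepsilon})$ or $O(m^{3/2-\varepsilon})$, initialization included. This holds even if all the sets are matchings, and either all are inserted or all are deleted.

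(ii) If core histories on $n$ vertices can be computed offline in time $f(n)$, then minimum witness products of $r\times r$ matrices can be computed in time $f(4r+1)+O(r^2)$.
\end{theorem}

\begin{IEEEproof}
For (i) with insertions, start from $B_r$. When the $t$-th vector arrives, let $J$ be its support and $k=r+t$. Insert the matching that leads from $B_{k-1}$ to $B_k(J)$. By Lemma~\ref{le:gadget}, the core numbers of $y_1,\dots,y_r$ give the product. Then insert the matching that leads to $B_k$. With deletions, start from $B_{2r}$, put $k=2r+1-t$, and pass from $B_k$ through $B_k(J)$ to $B_{k-1}$. In either case there are $2r\le n$ matchings, $m=\Theta(r^2)$, and the reduction takes $O(r^2)$ time. Stopping the algorithm after a constant multiple of its expected time gives a bounded-error algorithm that contradicts the conjecture.

For (ii), use the deletion sequence with the columns of $M'$ as the vectors. In passing from $B_k(J)$ to $B_{k-1}$, delete the edges at the vertices $x_j$ one at a time, in decreasing order of $j$. Each graph on the way is $B_k(J')$ for an initial segment $J'$ of $J$. By Lemma~\ref{le:gadget}, if $(i,t)$ has no witness, then $y_i$ is already outside the $k$-core of $B_k(J)$. Otherwise $y_i$ leaves the $k$-core exactly when the edge at its least witness is deleted. One pass over the history therefore gives all the answers.
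\end{IEEEproof}

Direct peeling for all $k$ handles deletions online in $O(m^{3/2})$ total time. Under OMv, the online exponent for deletions is thus exactly $3/2$, while Theorem~\ref{th:history} puts the offline exponent below $1.406$.

Part (i) also limits the value of a short lookahead. Follow each matching by $\lceil n^\delta\rceil-1$ empty update sets. This shows that, under OMv and with truly subcubic initialization, lookahead $\lceil n^\delta\rceil$ cannot give $O(n^{2-\delta-\varepsilon})$ amortized time per set. So the polynomial lookahead in Theorem~\ref{th:mixed} is needed for a polynomial saving.

\section{Conclusion}\label{sec:concl}

We have shown that many peelings of one graph can share their work, although each of them is sequential. This gives exact offline core maintenance under insertions only or deletions only, and bipartite and directed core decomposition, in $O(m^{1.406})$ expected time. Under OMv, it also determines when batching helps on dense graphs: truly subquadratic time per update set is possible with any polynomial lookahead, and impossible without one.

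The right offline exponent remains open. Our analysis would give $m^{7/5+o(1)}$ if $\omega=2$. In the other direction, Theorem~\ref{th:lower} shows that an $O(m^{1.249})$ algorithm would improve the $O(r^{2.4998668})$ bound for minimum witness products \cite{ANV26}. We also do not know whether the sampling in Algorithm~\ref{alg:peel} can be removed.

\end{document}
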